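# Periodic maintenance is PSPACE-complete for a sufficiently large fixed number of machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the periodic maintenance problem (PMP), $m$ machines share one service facility, the operating cost of each machine grows linearly between services, and a cheapest cyclic schedule of length $T$ is sought. An instance is a list of $2m+1$ integers written in binary. The problem is known to be NP-hard when $m$ is part of the input.

We prove that there is a constant $m_0$ such that PMP is PSPACE-complete for every fixed $m\ge m_0$, even if all service costs are zero. The same holds when the cycle length is free. For these values of $m$, deciding whether the set-partitioning LP bound is attained is PSPACE-hard, and no exact mixed integer linear formulation can be constructed in polynomial time unless NP = PSPACE. The response time variability problem with $m$ products and binary demands is PSPACE-complete as well. The constant $m_0$ is very large, and the results concern exact optimization only.

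*Keywords:* Combinatorial optimization; Cyclic scheduling; Preventive maintenance; Computational complexity

## 1. Introduction

A cyclic maintenance problem is specified by very little data: two cost coefficients per machine and a cycle length. A solution, however, assigns a machine to every period of the cycle, and can be exponentially longer than the input. Grigoriev, van de Klundert and Spieksma (2006) developed exact methods for this problem. They observed that all their models are at least pseudo-polynomial in size, and that their strongest linear relaxation often gives the exact optimum.

Two questions follow. Can the pseudo-polynomial size be avoided, at least for a plant with a fixed number of machines? And can one recognize the instances on which the relaxation is exact? There are reasons for optimism. Integer programming is polynomial in fixed dimension (Lenstra, 1983), and bin packing is polynomial for a fixed number of item types (Goemans and Rothvoss, 2020). We show that both maintenance questions nevertheless have negative answers once the fixed number of machines is large enough, unless complexity classes collapse.

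### 1.1. Problem description

There are $m$ machines, with integer coefficients $a_i>0$ and $b_i\ge0$. A *schedule of length $T$* assigns at most one machine to each period $t\in\mathbb Z$, repeats every $T$ periods, and services every machine. A *gap* of a machine is the distance between two consecutive services. A gap $g$ of machine $i$ costs

$$b_i+a_i\,g(g-1)/2. \tag{1}$$

The cost of a schedule is the sum of (1) over the gaps in one cycle. Dividing by $T$ gives its *average cost*.

In PMP the length $T\ge m$ is given. In the *free periodic maintenance problem* (FPMP) it may be chosen. The decision versions ask whether some schedule has average cost at most a given rational number. All numbers are written in binary.

**Example.** Let $a=(30,5,3)$ and $b=0$. Every service of machine 2 or 3 displaces machine 1, and so costs at least 30. Including this amount, a gap $g$ of machine 2 costs $30/g+5(g-1)/2$ per period. The minimum, 15, is attained at $g=3$ and $g=4$. For machine 3 the minimum is 12, attained at $g=4$ and $g=5$. The schedule $(1,2,1,3)$ has average cost 27 and is therefore optimal. Our reduction uses a dominant machine in the same way, to give each other machine one or two acceptable gaps.

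We also need the linear relaxation $SPLP$ of the set-partitioning formulation of Grigoriev et al. (2006). A *strategy* is a non-empty set $s\subseteq\mathbb Z_T$, and $c_{i,s}$ is the cost of servicing machine $i$ in exactly the periods of $s$. Then

$$v(SPLP)=\min\Big\{\sum_{i,s}c_{i,s}\xi_{i,s}\ :\ \sum_s\xi_{i,s}=1\ \ \forall i,\quad \sum_i\sum_{s\ni t}\xi_{i,s}\le1\ \ \forall t,\quad \xi\ge0\Big\}. \tag{2}$$

This is a lower bound on the cost of every schedule of length $T$.

### 1.2. Main result

We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete (Stockmeyer and Meyer, 1973).

**Theorem 1.** *There is a constant $m_0$ such that, for every fixed $m\ge m_0$, PMP and FPMP with $m$ machines are PSPACE-complete, even if $b=0$.*

*More precisely, from a quantified Boolean formula $\psi$ one can compute in polynomial time positive integers $a_1,\dots,a_m,T,C$ such that the following hold with $b=0$.*

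1. *If $\psi$ is true, some schedule of length $T$ has cost $C$.*
2. *If $\psi$ is false, every schedule, of any length, has average cost greater than $C/T$.*
3. *In both cases $v(SPLP)=C$.*

The idea of the proof is as follows. A machine serviced at regular intervals has a *phase*, which advances by one whenever a gap is lengthened by one period. Collisions between services restrict the differences of phases modulo certain integers. Small moduli are used to represent a fixed finite control. One large modulus, which encodes $\psi$, turns some phase differences into bounded counters. A very rarely serviced machine forces the phases to keep advancing, and the cheapest way to advance is to run an accepting computation again and again.

Section 2 discusses earlier work and proves membership in PSPACE. Section 3 puts a space-bounded computation into a suitable form, and Section 4 realizes it by services. Section 5 chooses the costs, proves Theorem 1 and derives its consequences. Section 6 concludes.

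## 2. Literature review

Anily et al. (1998) study FPMP with $b=0$ and solve it by an exponential network algorithm. Anily and Bramel (2000) determine optimal policies for two machines, and Anily et al. (1999) solve certain instances with three. Bar-Noy et al. (2002) prove NP-hardness, using an unbounded number of machines and positive service costs. Grigoriev et al. (2006) note that this proof also applies to PMP. Kenyon et al. (2000) give an approximation scheme for FPMP with bounded service costs, and Grigoriev and van de Klundert (2011) prove a constant bound on the integrality gap of a formulation of PMP. We know of no earlier hardness result for PMP or FPMP with fixed $m$.

PSPACE-hardness is known for recurrent problems with travel times (Ho and Ouaknine, 2015; Klaška et al., 2023). The closest result concerns pinwheel scheduling, where each task has an upper bound on its gaps. Kleinberg and Mishra (2026) prove it NP-hard, and Fotakis et al. (2026) prove it PSPACE-complete. The latter also use moving phases as memory. Their number of tasks grows with the formula. Unless P = PSPACE it must do so, since pinwheel feasibility is fixed-parameter tractable in the number of tasks (Gąsieniec et al., 2022). Theorem 1 thus separates minimizing maintenance costs from meeting maintenance deadlines. Outside scheduling, hardness for inputs consisting of a bounded number of integers appears in Manders and Adleman (1978) and Nguyen and Pak (2017).

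We borrow several techniques. Encoding a coloring problem in common divisors of periods, and tuning costs to favor a prescribed gap, are used by Bar-Noy et al. (2002). Our colorings are circular colorings; see Bondy and Hell (1990). Simulating a tape by counters is classical (Minsky, 1967; Fischer et al., 1968). Validating zero tests on bounded counters through a global count is an idea of Czerwiński et al. (2021).

We end this section with the upper bound. The argument is standard, but we need its quantitative form later.

**Lemma 2.1.** *Let $g^*=2m+(b_{\max}+m^2a_{\max})/a_{\min}$. For every schedule there is one of length at most $(g^*)^m$ whose average cost is no larger. Both PMP and FPMP belong to PSPACE.*

**Proof.** We may assume that the schedule is optimal for its length. Suppose that machine $i$ has a gap $g>g^*$, and take $2m-1$ consecutive periods strictly inside it. They include an idle period or three consecutive services of another machine. Give the idle period, or the middle one of these services, to machine $i$. This adds at most $b_{\max}+m^2a_{\max}$ and saves at least $a_i(g-1)$, a contradiction.

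Record for each period the vector of times since the last services. This vector determines the cost of the period, and it takes at most $(g^*)^m$ values. The schedule is a closed walk on these vectors. The walk decomposes into simple cycles, each of which is a schedule, and one of them has no larger average cost.

A nondeterministic algorithm can guess such a closed walk of length $T$, storing only the first vector, the current vector, the time and the cost. For FPMP it first guesses $T\le(g^*)^m$. Savitch's theorem (1970) completes the proof. □

Dynamic programming over the same vectors takes pseudo-polynomial time for fixed $m$. Binary encoding is therefore essential to Theorem 1.

## 3. Modeling a computation

Sections 3.1 and 3.2 express the truth of $\psi$ by the existence of a negative cycle in a counter system. Section 3.3 replaces this system by integers that can only increase, and Section 3.4 describes its finite control by a coloring problem. The programs and graphs in this section are fixed. Only the numbers attached to them depend on $\psi$.

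### 3.1. A counter program

A *program* is a finite digraph with nodes *start* and *accept*, acting on counters $c_1,\dots,c_h$. Each arc carries one instruction: do nothing, increase a counter by one, decrease a counter by one, test $c_j=0$, or test $c_j=H$. For a given $H$, an *execution* is a walk, together with counter values, in which all counters stay in $[0,H]$ and all tests succeed.

**Lemma 3.1.** *There are a fixed program and a polynomial-time map $\psi\mapsto N\ge2$ with the following properties for $H=5N-2$. If $\psi$ is true, there is an execution from start to accept with all counters zero at both ends. If $\psi$ is false, there is no execution from start to accept.*

**Proof.** Fix a deterministic one-tape Turing machine that decides $\psi$ within its first $L$ cells, where $L\ge|\psi|$ is a polynomial in $|\psi|$. Identify its symbols with the digits $0,\dots,B-1$. Let the base-$B$ digits of $N-1$, from the least significant one, be the initial contents of these cells followed by a 1.

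Represent the tape by two base-$B$ numbers. One holds the part to the left of the head, and the other holds the rest, including the final 1. In both, the digit nearest the head is least significant. Both numbers stay below $2B^L\le H$. A step of the Turing machine requires division by $B$ with remainder, multiplication by $B$, and addition of a digit. These operations can be done by loops with a scratch counter, without exceeding their operands and results.

The program first tests that all counters are zero. It raises one counter to $H$ and computes $\lfloor H/5\rfloor=N-1$. It then simulates the Turing machine. If that machine accepts, the program clears its counters and moves to accept. □

### 3.2. Replacing tests by charges

Add two loops at accept, one doing nothing and one testing $c_1=0$. Add also a *restart* arc from accept to start, which does nothing.

Next, replace every arc that tests $c_j=0$ by a *gadget*: a path of three arcs that do nothing, with a loop increasing $c_j$ at its first inner node and a loop decreasing $c_j$ at its second. For a test $c_j=H$, exchange the two loops. The first arc of the path is its *entry*. Call the resulting digraph $\Gamma$.

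Entries have *charge* $2H$. Gadget loops and the restart arc have charge $-1$. All other arcs have charge 0. A *run* is a walk in $\Gamma$ with counter values that stay in $[0,H]$; it may begin and end anywhere. Let $K$ be $(H+1)^h$ times the number of nodes of the program, and put

$$K'=2HK+1,\qquad \ell=(2H+4)K+1.$$

**Lemma 3.2.** *If $\psi$ is true, there is a run of $\ell$ arcs that returns to its initial node and counter values, and that contains exactly $K$ entries and $K'$ arcs of charge $-1$. If $\psi$ is false, every run has total charge at least $-(2H+1)$.*

**Proof.** During a visit to a gadget, each loop is used at most $H$ times. Hence a visit that includes the entry has non-negative charge. A complete visit has charge zero exactly when both loops are used $H$ times. This is possible precisely when the test succeeds. Such a visit has $2H+3$ arcs and restores the counter.

Suppose that $\psi$ is true. A shortest execution as in Lemma 3.1 has fewer than $K$ arcs. Using the loops at accept, extend it to exactly $K$ tests and $K$ other instructions. Replace the tests by visits of charge zero and append the restart arc.

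Suppose that $\psi$ is false. Between two consecutive restarts, some complete visit has charge at least 1, since otherwise we would obtain an execution from start to accept. These visits pay for all restarts but one. Only a visit at the very beginning of the run can lack its entry, and its charge is at least $-2H$. □

### 3.3. A dial formulation

For an arc $\alpha$ of $\Gamma$, define $\delta(\alpha)\in\{-1,0,1\}^{h+2}$. Its first $h$ coordinates are the changes of the counters. Coordinate $h+1$ indicates an entry, and coordinate $h+2$ indicates charge $-1$. The charge of $\alpha$ is thus $2H\delta_{h+1}(\alpha)-\delta_{h+2}(\alpha)$.

A *state* $\sigma$ consists of a node of $\Gamma$ and residues $\nu(\sigma),f_1(\sigma),\dots,f_{h+2}(\sigma)\in\mathbb Z_5$. An ordered pair $(\sigma,\sigma')$ is *consecutive* if $\nu(\sigma')=\nu(\sigma)+1$. It is *legal* if, in addition, some arc $\alpha$ from the node of $\sigma$ to that of $\sigma'$ satisfies $f_i(\sigma')=f_i(\sigma)+\delta_i(\alpha)$ for all $i\le h+2$.

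For every consecutive pair $(\sigma,\sigma')$ that is not legal, introduce one more function on the states. It equals $-1$ at $\sigma$, $+1$ at $\sigma'$, and 0 elsewhere. The reversed pair $(\sigma',\sigma)$ is not consecutive, so this function changes by at most one on every legal pair. Let $f_1,\dots,f_k$ be all functions defined so far. Then, for consecutive pairs,

$$(\sigma,\sigma')\text{ is legal}\iff f_i(\sigma')-f_i(\sigma)\in\{-1,0,1\}\pmod 5\quad\text{for all }i\le k. \tag{3}$$

We introduce $d=2k+h+1$ *dials*: a *clock* $X$, dials $i^+$ and $i^-$ for $i\le k$, and dials $j^0$ for $j\le h$. An integer vector $y$ indexed by the dials is *valid* if, for some state $\sigma$,

$$y_X\equiv y_{j^0}\equiv\nu(\sigma),\qquad y_{i^\pm}\equiv\nu(\sigma)\pm f_i(\sigma)\pmod 5\qquad(j\le h,\ i\le k), \tag{4}$$

and moreover

$$y_{j^+}\not\equiv y_{j^0}\pmod{5N}\qquad(j\le h). \tag{5}$$

A sequence of valid vectors is *admissible* if no coordinate decreases and the clock strictly increases at every step.

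Define positive integer weights $w_v$ and a number $\kappa$ by

$$\beta(\Delta)=d\,\Delta_X+\sum_{v\ne X}\Delta_v,\qquad w\cdot\Delta=(4H+2)\beta(\Delta)+2H\Delta_{(h+1)^+}+\Delta_{(h+2)^-},$$

$$\kappa=(4H+2)(2d-1)+2H+1.$$

Finally, let $z_{(h+1)^\pm}=\ell\pm K$ and $z_{(h+2)^\pm}=\ell\pm K'$, and let $z_v=\ell$ for all other dials. Then $1\le z_v\le2\ell$ and

$$w\cdot z=\kappa\ell+2HK-K'=\kappa\ell-1. \tag{6}$$

**Lemma 3.3.** *(a) If $\psi$ is true, there is an infinite admissible sequence with $y_X(t)=t$ and $y(j\ell)=y(0)+jz$ for every non-negative multiple $j$ of 5.*

*(b) If $\psi$ is false, every admissible sequence $y(0),\dots,y(J)$ satisfies $w\cdot(y(J)-y(0))\ge\kappa(J-1)$.*

**Proof.** (a) Repeat the closed run of Lemma 3.2, beginning with all counters zero. For $i\le h+2$, let $F_i(t)$ be 1 plus the sum of $\delta_i$ over the first $t$ arcs. The current node and the residues of $t,F_1(t),\dots,F_{h+2}(t)$ form a state $\sigma(t)$, and successive states form legal pairs. For $i>h+2$, let $F_i(t)=f_i(\sigma(t))\in\{-1,0,1\}$.

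Put $y_X(t)=y_{j^0}(t)=t$ and $y_{i^\pm}(t)=t\pm F_i(t)$. Each $F_i$ changes by at most one per step, so no dial decreases. Condition (4) is immediate. Condition (5) holds because $F_j=c_j+1\in[1,5N-1]$ for $j\le h$. The state recurs after five repetitions of the run, during which $y$ advances by $5z$.

(b) For each vector choose a state satisfying (4), and put

$$c_j=\big((y_{j^+}-y_{j^0})\bmod 5N\big)-1\in[0,H].$$

Consider a step $\Delta=y(t+1)-y(t)$. If $\Delta_X\ge2$, then $\beta(\Delta)\ge2d$. If $\Delta_X=1$, then (4) gives $\Delta_{j^0}\equiv1$ and $\Delta_{i^+}+\Delta_{i^-}\equiv2\pmod5$, so that $\beta(\Delta)\ge d+h+2k=2d-1$. Call the step *tight* if $\beta(\Delta)=2d-1$.

In a tight step we have $\Delta_X=\Delta_{j^0}=1$ and $\Delta_{i^\pm}=1\pm\epsilon_i$ with $\epsilon_i\in\{-1,0,1\}$. By (4), $f_i$ changes by $\epsilon_i$ modulo 5. By (3), the pair of states is legal, and the corresponding arc $\alpha$ has $\delta_i(\alpha)=\epsilon_i$ for $i\le h+2$. The integer $y_{j^+}-y_{j^0}$ changes by $\epsilon_j$ and avoids the multiples of $5N$, so $c_j$ also changes by $\epsilon_j$. Successive tight steps therefore form a run. For each of them, $w\cdot\Delta$ equals $\kappa$ plus the charge of $\alpha$.

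Every other step has $w\cdot\Delta\ge(4H+2)\,2d=\kappa+2H+1$. If there are $I$ such steps, the tight steps form at most $I+1$ runs. By Lemma 3.2, the total is at least

$$\kappa J+I(2H+1)-(I+1)(2H+1)\ge\kappa(J-1).\qquad\square$$

### 3.4. A coloring formulation

Put $e=10d+5$ and $D=5e$. Both numbers are odd multiples of 5. Two residues are *close* if they differ by $-1$, $0$ or $1$. A *coloring* of a graph assigns elements of $\mathbb Z_D$ to its vertices so that adjacent vertices do not receive close colors.

Give each dial $v$ a *lane* $\lambda_v\in\{5,10,\dots,5d\}$. For $j\le h$, the dials $j^+$ and $j^0$ share a lane. Otherwise the lanes are distinct. We build a graph $G=(V,E)$ with three kinds of vertices.

- The *palette* has one vertex for each element of $\mathbb Z_D$. Two palette vertices are adjacent if they are not close.
- Each dial $v$ is a vertex, with *list* $\{\lambda_v+et:t\in\mathbb Z_5\}$.
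- Let $U$ be either the set of all dials other than $1^0,\dots,h^0$, or one of the pairs $\{X,j^0\}$. For every $\bar y\in\mathbb Z_5^U$ that is not the restriction of a solution of (4), there is a *veto* vertex. It is adjacent to the dials in $U$ and has list $\{\lambda_v+e\bar y_v:v\in U\}$.

In addition, every vertex with a list is adjacent to all palette vertices that are close to no element of its list. No two dials are adjacent.

**Lemma 3.4.** *(a) On the palette, every coloring has the form $c\mapsto c_0+c$ or $c\mapsto c_0-c$.*

*(b) An assignment of colors to the dials extends to a coloring that is the identity on the palette if and only if it has the form $v\mapsto\lambda_v+ey_v$, where $y$ satisfies (4) for some state.*

**Proof.** (a) Let $k_c$ be the number of palette vertices with color $c$. Those with color $c$ or $c+1$ are pairwise close, so $k_c+k_{c+1}\le2$. Summing over $c$ shows that equality always holds. Since $D$ is odd, every $k_c$ equals 1. Thus the coloring is a bijection whose inverse maps consecutive residues to consecutive residues. Such a map is a rotation or a reflection.

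(b) The palette permits a vertex exactly the colors in its list. Indeed, a color $c$ close to no list element is excluded by palette vertex $c$. A color $l\pm1$, with $l$ in the list, is excluded by palette vertex $l\pm2$, because lists contain only multiples of 5.

Hence the dial colors must have the form $\lambda_v+ey_v$. The lanes within each set $U$ are distinct, so the veto vertex for $\bar y$ has an available color exactly when $y|_U\not\equiv\bar y\pmod 5$. Veto vertices are pairwise non-adjacent. They can therefore all be colored exactly when the dials other than $1^0,\dots,h^0$ agree with some state and $y_{j^0}\equiv y_X$ for all $j$. This is (4). □

Let $m_0$ be the number of vertices of $G$ plus two. For a fixed $m\ge m_0$, add isolated vertices until $n=|V|=m-2$.

We call the palette vertices 0 and 2 the *anchors*, and denote them by $A$ and $A'$. They are adjacent to each other. They are also adjacent to every dial, since dial lists consist of non-zero multiples of 5. Vertices that are neither dials nor anchors are *helpers*.

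## 4. From dials to services

We now turn every vertex of $G$ into a machine and add one further machine $R$, the *driver*. Each machine $v$ will have a *target* gap $p_v$. The driver and the anchors are *rigid*, and the dials and helpers are *flexible*.

A schedule of these $n+1$ machines is *regular* if

- no two services occur in the same or in adjacent periods;
- every gap of a rigid machine $v$ equals $p_v$;
- every gap of a flexible machine $v$ equals $p_v$ or $p_v+1$.

A gap $p_v+1$ is called *long* and carries a *penalty* $\omega_v$. Section 4.1 defines the targets and penalties. Sections 4.2 and 4.3 show that the least penalty per period decides $\psi$.

### 4.1. The targets

For each non-adjacent pair $\{u,v\}\subseteq V$ that contains a helper, choose its own prime $q_{uv}\ge5$ not dividing $DN$. Let $M$ be $DN$ times the product of all these primes. Let $M_v$ be $D$ times the product of the primes of the pairs containing $v$, multiplied by $N$ if $v$ is a dial.

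The intended schedule performs $S$ steps of the dials, and machine $v$ has $r_v$ long gaps in it. Put

$$S=M\ell,\qquad r=MS,\qquad Z=nr,\qquad \mu=Ze\kappa,$$

and define $r_v$ and $\omega_v$ as follows.

| Machine $v$ | $r_v$ | $\omega_v$ |
|---|---|---|
| dial | $eMz_v$ | $Zw_v$ |
| helper | $r$ | 1 |
| rigid | 0 | 0 |

Every $r_v$ is a multiple of $M$ and is at most $r$. Also $r_X=eS$. By (6), the intended total penalty satisfies

$$\Phi^*:=\sum_v\omega_vr_v\le nr+ZeM(\kappa\ell-1)\le\mu S-1. \tag{7}$$

For $v\in V$ the target is $p_v=M_v\pi_v$, where $\pi_v$ is a large private factor. For the clock, put

$$\pi_X=1+M\big(n^2(r+3)^2+\mu S(e+3)\big),\qquad p=p_X,\qquad n_R=S(p-e).$$

The other private factors are $1+iQ$ for $i=1,\dots,n-1$, where $Q=n!\,\pi_Xn_R(r+3)$. A prime dividing two of them would divide the difference of their indices, and hence $Q$, which is impossible. Since $M$ divides $Q$, all the $\pi_v$ are pairwise coprime and coprime to $M$. For $v\ne X$, the factor $\pi_v$ is also coprime to $n_R$, and it exceeds both $\pi_X$ and $n_R(r+3)$.

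For distinct $u,v\in V$ we obtain

$$\gcd(p_u,p_v)=\begin{cases}D&\text{if $u$ and $v$ are adjacent,}\\ DN&\text{if both are dials,}\\ Dq_{uv}&\text{otherwise.}\end{cases} \tag{8}$$

Let $\Pi=M\prod_{v\in V}\pi_v$, a common multiple of these targets, and let $\Theta=\mu p$. By the Chinese remainder theorem, there is a least integer $P\ge2\Theta\Pi$ such that

$$P\equiv-1\pmod p,\qquad n_RP\equiv r_v\pmod{\pi_v}\quad(v\in V\setminus\{X\}).$$

Put $p_R=P$ and $T=n_RP$. Notice that $P>(2r+2)\Pi$. We have

$$T\equiv r_v\pmod{p_v}\qquad\text{for all }v\in V\cup\{R\}. \tag{9}$$

For the driver this is clear. For the clock, $T\equiv-n_R\equiv eS\pmod p$. For the other machines, the congruence holds modulo $\pi_v$ by the choice of $P$, and both sides are multiples of $M_v$.

The *pattern* of a vector $x\in\mathbb Z^V$ services each $v$ in the periods $x_v+p_v\mathbb Z$. Call $x$ *compatible* if no two of these services are in the same or in adjacent periods. Equivalently, $x_u$ and $x_v$ are not close modulo $\gcd(p_u,p_v)$ for any $u\ne v$. By (8), compatibility depends only on $x$ modulo $M$.

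**Lemma 4.1.** *(a) Let $x$ be compatible, with $x_A\equiv0$ and $x_{A'}\not\equiv-2\pmod D$. Then there is a valid $y$ such that $x_v=\lambda_v+ey_v$ for every dial $v$.*

*(b) For every valid $y$ there is a compatible $x$ with $x_A=0$, $x_{A'}=2$, and $x_v=\lambda_v+ey_v$ for every dial $v$.*

**Proof.** (a) By (8), $x$ modulo $D$ is a coloring of $G$. By Lemma 3.4(a) it is the identity on the palette, and Lemma 3.4(b) gives (4). The difference $x_{j^+}-x_{j^0}=e(y_{j^+}-y_{j^0})$ is not a multiple of $DN=5eN$, which gives (5).

(b) Lemma 3.4(b) supplies residues modulo $D$ for the helpers that satisfy all adjacent pairs. Dials in different lanes are not close modulo $e$. By (5), dials in the same lane differ by a non-zero multiple of $e$ modulo $DN$.

Every remaining pair $\{u,v\}$ contains a helper. We prescribe the residues of its helpers modulo $q_{uv}$ so that $x_u-x_v\equiv\pm2$. The primes are distinct and do not divide $D$, so all prescriptions can be met simultaneously. □

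### 4.2. The schedule for a true formula

The patterns between two compatible vectors need not be compatible. The next lemma shows that the machines can pass through them so quickly that no conflict takes place.

**Lemma 4.2.** *Let $x$ and $x'$ be compatible, with $0\le x'_v-x_v\le r$ for all $v$, and let $t\in\mathbb Z$. The machines in $V$ can be serviced on $\mathbb Z$ so that*

- *the services follow the pattern of $x$ up to period $t+1$, and that of $x'$ from period $t+P-1$ on;*
- *machine $v$ has $x'_v-x_v$ long gaps, and all its other gaps equal $p_v$;*
- *no two services occur in the same or in adjacent periods.*

**Proof.** Choose $\tau$ uniformly from $\{t+1,\dots,t+\Pi\}$. Let $t_v$ be the last period of $x_v+p_v\mathbb Z$ that is at most $\tau$. Machine $v$ follows its old pattern up to $t_v$, then has $x'_v-x_v$ long gaps in a row, and then resumes gaps of length $p_v$. All long gaps have ended by period $\tau+r(\Pi+1)\le t+P-1$. This gives the first two properties.

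Call the services $t_v+j(p_v+1)$ with $0\le j\le x'_v-x_v$ *critical*. Let $u\ne v$. Modulo $\pi_u$, all services of $u$ lie in $x_u+\{0,\dots,r\}$. On the other hand,

$$t_v=x_v+p_v\lfloor(\tau-x_v)/p_v\rfloor$$

is uniformly distributed modulo $\pi_u$, since $p_v\pi_u$ divides $\Pi$ and $\gcd(p_v,\pi_u)=1$. A given critical service of $v$ therefore conflicts with $u$ with probability at most $(r+3)/\pi_u$. The sum of all these probabilities is at most $n^2(r+1)(r+3)/\pi_X<1$. Fix a value of $\tau$ for which no critical service has a conflict.

Every other service either belongs to the pattern of $x$ and occurs before $\tau$, or belongs to the pattern of $x'$ and occurs after $\tau$. Two services of the same kind do not conflict, by compatibility. Two of different kinds are at least two periods apart. □

**Lemma 4.3.** *If $\psi$ is true, there is a regular schedule of length $T$ in which each machine $v$ has exactly $r_v$ long gaps per cycle.*

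**Proof.** Take the sequence of Lemma 3.3(a), and apply Lemma 4.1(b) to $y(0),\dots,y(S-1)$. This gives compatible vectors $x(0),\dots,x(S-1)$. By adding multiples of $M$, we may assume that every helper coordinate advances by an amount in $[0,M)$ at each step.

Put $x_v(S)=x_v(0)+r_v$. This vector is compatible, since it equals $x(0)$ modulo $M$. On the dials it corresponds to $y(S)=y(0)+Mz$. On the helpers it is at least $x(S-1)$, because $r=MS$. Thus $x(0)\le\dots\le x(S)$, and no coordinate advances by more than $r$ in total.

Service the driver in the periods $\rho_i=\rho_0+iP$. Choose $\rho_0\equiv\lambda_X-2\pmod p$ such that

$$\rho_i\notin x_v(0)+\{-1,\dots,r+1\}\pmod{\pi_v}\qquad(0\le i<n_R,\ v\in V\setminus\{X\}). \tag{10}$$

For each $v$, this excludes at most $n_R(r+3)<\pi_v$ residues of $\rho_0$. The moduli are pairwise coprime, so such a choice exists.

For $0\le j<S$, let *stage* $j$ be the interval from $\rho_{j(p-e)}$ to $\rho_{(j+1)(p-e)-1}$, extended by one period on each side. During this stage, use the pattern of $x(j)$. Between the last driver service of the stage and the next driver service, change to $x(j+1)$ by Lemma 4.2. Each stage is longer than $2\Pi$, so joining the pieces creates no new gap lengths and no conflicts within $V$.

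We check the driver. All services of a machine $v\in V\setminus\{X\}$ lie in $x_v(0)+\{0,\dots,r\}$ modulo $\pi_v$, so (10) excludes a conflict. For the clock, write $i=j(p-e)+i'$ with $0\le i'<p-e$. Then

$$x_X(j)-\rho_i\equiv(\lambda_X+ej)-(\lambda_X-2-i)\equiv2+i'\pmod p,$$

and $2\le2+i'\le p-2$. Again there is no conflict.

By (9), the pattern of $x(S)$ is the pattern of $x(0)$ translated by $T$. Hence the services in $[\rho_0,\rho_0+T)$ can be repeated periodically, and this gives the required schedule. □

### 4.3. The lower bound for a false formula

**Lemma 4.4.** *If $\psi$ is false, every regular schedule, of any length, has a penalty per period greater than $\Phi^*/T$.*

**Proof.** Translation and reversal of time preserve regularity and penalties. The anchors are rigid and their targets are multiples of $D$. We may therefore assume that the services of $A$ are congruent to 0 modulo $D$, and that those of $A'$ are not congruent to $-2$.

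Number the services of a machine $v\in V$ as $\dots<t_0<t_1<\dots$, and define its *phase* by

$$x_v(t)=t_i-ip_v\qquad\text{for }t_i\le t<t_{i+1}.$$

The phase rises by one at the end of each long gap and is otherwise constant.

*Claim.* If $x_v$ has the constant value $\bar x$ on $[t,t']$, then $v$ is serviced in every period $\tau\in[t,t'-1]$ with $\tau\equiv\bar x\pmod{p_v}$.

*Argument.* Otherwise the last service before $\tau$ is in period $\tau-p_v$. A long gap then ends in period $\tau+1$, and the phase changes.

Let $\rho_i=\rho_0+iP$ be the services of the driver. Consider the intervals

$$I_j=[\rho_{j(p+1)},\,\rho_{j(p+1)+1}],\qquad 0\le j<J.$$

Call $I_j$ *busy* if the sum of the phases rises by at least $\Theta$ over it. Since $P\ge2\Theta\Pi$, every interval that is not busy contains a subinterval of length $2\Pi$ on which all phases are constant. By the claim, the schedule contains the services of the corresponding pattern there. A conflict in a pattern recurs every $\Pi$ periods, so the phase vector is compatible. Lemma 4.1(a) now gives a valid vector $y$ for every interval that is not busy.

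These vectors form an admissible sequence. Phases never decrease, so only the strict increase of the clock needs proof. From the end of $I_j$ up to, but excluding, the beginning of $I_{j+1}$, there are $p$ driver services. Since $P\equiv-1\pmod p$, they occupy all residues modulo $p$. If the phase of the clock were constant between the two intervals, the claim would place a service of $X$ on one of them.

Let $\Phi$ be the penalty of the long gaps ending in $(\rho_0,\rho_{J(p+1)}]$, and let $J'$ be the number of busy intervals. Every long gap has penalty at least 1, so $J'\le\Phi/\Theta$. An advance of $y_v$ by one takes $e$ long gaps, each with penalty $Zw_v$. Lemma 3.3(b) gives

$$\Phi\ge\mu(J-J'-2)\ge\mu(J-2)-\Phi/p,$$

where the first inequality is trivial if all intervals are busy. Letting $J\to\infty$, we find that the penalty per period is at least

$$\frac{\mu p}{(p+1)^2P}\ \ge\ \frac{\mu}{(p+3)P}\ >\ \frac{\mu S-1}{S(p-e)P}\ \ge\ \frac{\Phi^*}{T}.$$

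The strict inequality is equivalent to $p+3>\mu S(e+3)$, which holds by the choice of $\pi_X$. The last inequality is (7). □

## 5. The complexity of PMP

It remains to enforce regularity, and to charge the penalties, through operating costs alone. We do this in Section 5.1 and draw the consequences in Section 5.2.

### 5.1. Proof of Theorem 1

Add a last machine $F$, the *filler*, so that there are $n+2=m$ machines. Put $p_F=1$ and $r_F=\omega_F=0$. Define

$$\bar T=(2m+m^2P^2)^m,\qquad \varepsilon=\frac1{2P^2\Phi^*\bar T}.$$

Let $\theta_F=1$, let $\theta_v=0$ for the rigid machines, and let

$$\theta_v=\frac{1-\varepsilon\omega_vp_v^2}{1+\varepsilon\omega_vp_v}$$

for the flexible machines. Since $\omega_v\le\Phi^*$ and $p_v\le P$, every $\theta_v$ lies in $[0,1]$. The costs are

$$a_v=\frac{2}{p_v(p_v+\theta_v)},\qquad b_v=0. \tag{11}$$

All $a_v$ lie in $[P^{-2},1]$. We clear denominators at the end.

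**The excess of a schedule.** Put

$$E_v(g)=\frac{(g-p_v)(g-p_v-\theta_v)}{p_v(p_v+\theta_v)},\qquad \eta_v=\frac{2p_v+\theta_v-1}{p_v(p_v+\theta_v)},\qquad \eta=\sum_v\eta_v.$$

Expanding gives

$$a_v\,g(g-1)/2=\eta_vg-1+E_v(g). \tag{12}$$

We have $E_v(p_v)=0$ for all $v$, $E_F(2)=0$, and $E_v(p_v+1)=\varepsilon\omega_v$ for flexible $v$. Call any other gap *defective*. For a defective gap, the numerator of $E_v(g)$ is at least 1, so $E_v(g)>1/(2P^2)$.

Define the *excess* of a schedule as the number of idle periods plus the sum of $E_v(g)$ over all gaps, both taken over one cycle. By (12), a schedule of length $T'$ costs $(\eta-1)T'$ plus its excess. Put

$$C=(\eta-1)T+\varepsilon\Phi^*.$$

**Statement 1.** Suppose that $\psi$ is true. Take the schedule of Lemma 4.3 and service $F$ in all free periods. No two other services are adjacent, so the gaps of $F$ equal 1 or 2. The excess is $\varepsilon\Phi^*$, and the cost is $C$.

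**Statement 2.** Suppose that some schedule has average cost at most $C/T$. Lemma 2.1 is unaffected by scaling the costs, so we may assume that the schedule has length $T'\le\bar T$. Its excess is at most

$$\varepsilon\Phi^*T'/T\le1/(2P^2).$$

It therefore has no idle period and no defective gap. In particular, the gaps of $F$ are at most 2, so no two other services are adjacent. Deleting $F$ leaves a regular schedule whose penalty per period is at most $\Phi^*/T$. By Lemma 4.4, $\psi$ is true.

**Statement 3.** By (12), $c_{v,s}=\eta_vT-|s|+E_v(s)$, where $E_v(s)$ is the sum of $E_v$ over the gaps of $s$. We claim that $E_v(s)\ge\varepsilon\omega_vr_v$. This is clear if $v$ is not flexible or if $s$ has a defective gap. Otherwise, by (9), the number of long gaps of $s$ is congruent to $r_v$ modulo $p_v$, and the claim follows from $r_v<p_v$.

Summing the capacity constraints in (2) gives $\sum_{v,s}|s|\,\xi_{v,s}\le T$. Hence $v(SPLP)\ge C$.

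For the reverse inequality, put

$$n_v=(T-r_v)/p_v\quad(v\ne F),\qquad n_F=T-\sum_{v\ne F}n_v. \tag{13}$$

These are integers by (9). For $v\in V$ we have $n_v>r\ge r_v$, because $T>(2r+2)\Pi$. Also $T/2<n_F<T$, because $\sum_{v\ne F}1/p_v\le(n+1)/\pi_X<1/2$.

Thus every $v\ne F$ has a strategy with $n_v$ gaps, of which $r_v$ are long and the rest equal $p_v$. The filler has a strategy with $n_F$ gaps, all equal to 1 or 2. The costs of these $m$ strategies add up to $C$. Give weight $1/T$ to each of the $T$ rotations of each strategy. Every period then has load $\sum_vn_v/T=1$, so $v(SPLP)\le C$.

**Size of the instance.** The graph $G$ does not depend on $\psi$. We need a constant number of primes $q_{uv}$, and they can be found among the first $O(\log N)$ primes. All other data arise from these primes and $N$ by a constant number of arithmetic operations and modular inversions. They have $O(\log N)$ bits and are computable in polynomial time.

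Finally, multiply the $a_v$ and $C$ by a common denominator of the $a_v$. Then $C$, being a sum of strategy costs, is a positive integer. Together with Lemma 2.1, this proves Theorem 1. □

### 5.2. Consequences

Throughout this section, $m\ge m_0$ is fixed. We first answer the two questions of the introduction.

**Corollary 5.1.** *Consider PMP with $m$ machines and $b=0$.*

*(a) It is PSPACE-hard to decide whether the optimum equals $v(SPLP)$.*

*(b) Unless NP = PSPACE, no polynomial-time algorithm converts every instance into a mixed integer linear program with the same optimal value.*

**Proof.** Part (a) follows from the three statements of Theorem 1. For (b), deciding whether a mixed integer linear program has a solution of value at most $C$ is in NP (Nemhauser and Wolsey, 1988). □

One might still hope that optimal schedules, although hard to find, can be stored briefly. Compact output of this kind is studied by Brauner et al. (2005). By a *description* of a schedule of length $T$ we mean the numbers of services of the machines, together with a Boolean circuit that maps $(i,j)$ to the period of the $j$th service of machine $i$ in $\{1,\dots,T\}$.

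**Corollary 5.2.** *If every instance of PMP with $m$ machines and $b=0$ has an optimal schedule with a description of size polynomial in the input length, then $\mathrm{PSPACE}=\Sigma_2^p$.*

**Proof.** In the instance of Theorem 1, a schedule of length $T$ has cost at most $C$ exactly when it has no idle period, no defective gap, and penalty at most $\Phi^*$. Guess a description. By universal quantification over pairs of services, verify that it defines a schedule without defective gaps. The remaining two conditions can be checked from the numbers of services, since a flexible machine with $n'_v$ services has $T-n'_vp_v$ long gaps. Under the hypothesis, this decides $\psi$ in $\Sigma_2^p$. □

The construction also applies to the *response time variability problem*, shown to be NP-hard by Corominas et al. (2007). Here positive integer demands $n_1,\dots,n_m$ with sum $T$ are given. One seeks a cyclic sequence of length $T$ that contains product $i$ exactly $n_i$ times and minimizes the sum of $(g-T/n_i)^2$ over all products $i$ and all their gaps $g$.

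**Corollary 5.3.** *The decision version of the response time variability problem with $m$ products and binary demands is PSPACE-complete.*

**Proof.** Membership follows as in Lemma 2.1, with additional counters for the occurrences of the products.

For hardness, use the demands (13). By strict convexity, the contribution of product $v$ is smallest exactly when all its gaps equal $\lfloor T/n_v\rfloor$ or $\lceil T/n_v\rceil$. Take the sum of these individual minima as the threshold. The permitted gaps are $p_v$ for rigid $v$, $p_v$ and $p_v+1$ for flexible $v$, and 1 and 2 for $F$. A sequence meeting the threshold is therefore a schedule of cost $C$, so $\psi$ is true. Conversely, if $\psi$ is true, the schedule constructed for Statement 1 meets the threshold. □

## 6. Conclusions

We have shown that periodic maintenance with linear operating costs and binary data is PSPACE-complete for every sufficiently large fixed number of machines. This holds without service costs, and whether the cycle length is prescribed or free. Unless NP = PSPACE, the pseudo-polynomial models for PMP cannot in general be replaced by mixed integer linear programs constructed in polynomial time, even when $m$ is fixed.

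The constant $m_0$ comes from a fixed Turing machine through several wasteful steps, and we have not computed it. Our proof therefore says nothing about plants with a handful of machines. Nor does it exclude good approximations, since the cost difference that it guarantees is exponentially small. The main question left open is the least number of machines for which hardness occurs.
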